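# Exact Conditioning of Conjunctive Representations in Large MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature expansion methods such as Batch-iFDD approximate a value function with a few conjunctions taken from an exponentially large lattice. Any such selection is known to be linearly independent. This paper determines how close to singular it can be. Suppose each state bit is 0 with probability at least $\mu$ given all other bits, and let $c_\mu=-\log_2(1-\sqrt{1-\mu})$. We prove that any $N$ conjunctions, scaled to unit norm, have a Gram matrix with smallest eigenvalue at least $N^{-\max\{2,c_\mu\}}$. Under independent noise the exponent is $\max\{1,c_\mu\}$. Neither bound depends on the number of bits or on the width of the conjunctions. Both exponents are optimal for every $\mu$, and for $\mu\le 7/16$ the complete lattice on $\log_2N$ bits attains the bounds exactly. The second bound follows from a general inequality for Kronecker products with arbitrarily many factors.

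## 1 Introduction

Batch-iFDD [Geramifard *et al.*, 2013] grows a linear representation by conjoining features it already holds. It ranks each candidate by its correlation with the Bellman error, after dividing by the square root of its coverage. The analysis rests on Theorem 3.2 of that paper: every set of distinct conjunctions has full rank.

Rank alone says little about the algorithm. Finite-sample analyses of LSTD and TD depend on the smallest eigenvalue of the feature Gram matrix [Lazaric *et al.*, 2012; Bhandari *et al.*, 2018], and so do guarantees for greedy selection [Das and Kempe, 2011]. These analyses take the eigenvalue as given. In feature expansion the algorithm chooses the features, so a useful bound must hold for every set it might choose. Comparison with the whole lattice gives a bound that is exponentially small in the number of bits. We therefore ask: *how small can the eigenvalue be for $N$ conjunctions on arbitrarily many bits?* To our knowledge this question has not been posed.

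Two lines of work come closest. When the bits are independent, the Gram matrix is a submatrix of a Kronecker product. Known bounds for such submatrices multiply one term per factor [Jokar and Mehrmann, 2009; Duarte and Baraniuk, 2012], as does a recent bound for Khatri–Rao products [Luo and Yang, 2026]. For identically distributed bits, the same Kronecker product is a multiple of a noise operator $T_\tau$ on the cube. Lovett and Zhang [2015] proved that $\|T_\tau z\|_1\ge N^{-O(\log\log N+\log(1/\tau))}\|z\|_1$ for $N$-sparse $z$. De *et al.* [2016] obtained polynomial bounds for the associated recovery problem, with exponent $\tilde O(\tau^{-4})$. These two results are dimension-free. However, they concern a different norm, they require independent noise, and they identify neither the best exponent nor the worst sets.

This paper (1) finds the optimal exponent for every noise level, both with and without independence (Theorem 3.1), (2) proves a sharp bound on the sparse eigenvalues of general Kronecker products (Theorem 3.3), (3) derives guarantees for the LSTD matrix, the Batch-iFDD score and sampled data (Corollaries 3.7–3.9), and (4) exhibits the three domains that determine the worst case (Section 4). Our proofs remove one coordinate at a time and end in a scalar inequality about the sizes of the resulting parts. That outline is standard for extremal problems on the cube [*e.g.,* Kane and Tao, 2017]. Here we apply the induction hypothesis to each part and also to the entire span of the parts.

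## 2 Preliminaries

This section fixes notation for policy evaluation, conjunctive features and their conditioning.

### 2.1 Policy Evaluation

A fixed policy induces a transition matrix $P$, a reward vector $R$ and a stationary distribution $d$. For a discount factor $\gamma\in[0,1)$, the value function is $V=(I-\gamma P)^{-1}R$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $d$-weighted inner product and norm, and $|\cdot|$ for the unweighted Euclidean norm. Since $\|Pv\|\le\|v\|$ [Tsitsiklis and Van Roy, 1997],

$$\langle v,(I-\gamma P)v\rangle\ge(1-\gamma)\|v\|^2. \tag{1}$$

The Bellman error of an estimate $\tilde V$ is $\delta=(I-\gamma P)(V-\tilde V)$. With exact expectations, **LSTD** [Bradtke and Barto, 1996] returns the $\tilde V$ in the span of the features whose Bellman error is orthogonal to that span.

### 2.2 Conjunctions and Batch-iFDD

States are vectors $s\in\{0,1\}^n$. A *conjunction* is a set $f\subseteq\{1,\dots,n\}$, with feature $\phi_f(s)=\prod_{i\in f}s_i$. Its *coverage* is $\mathrm{cov}(f)=\|\phi_f\|^2$. We consider only conjunctions of positive coverage and put $\psi_f=\phi_f/\|\phi_f\|$.

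Given a set $\chi$ of conjunctions and its LSTD solution, **Batch-iFDD** searches

$$\texttt{pair}(\chi)=\{f\cup g: f,g\in\chi\}\setminus\chi$$

for the conjunction with the largest *score* $|\langle\delta,\psi_f\rangle|$. This is the objective in Equation 2 of Geramifard *et al.* [2013].

We take $\phi_\emptyset=1$, whereas that paper uses the indicator of the all-zero state. The indicator is orthogonal to every nonempty conjunction, so it only adds an eigenvalue equal to 1. Our lower bounds therefore hold under either convention.

### 2.3 Conditioning

Let $G_\chi=(\langle\psi_f,\psi_g\rangle)_{f,g\in\chi}$, and let $p_\theta=\sum_f\theta_f\phi_f$. The smallest eigenvalue of $G_\chi$ is

$$\lambda(\chi)=\min_{\theta\in\mathbb R^\chi\setminus\{0\}}\frac{\|p_\theta\|^2}{\sum_{f}\theta_f^2\,\mathrm{cov}(f)}. \tag{2}$$

Adding features to $\chi$ cannot increase $\lambda(\chi)$.

## 3 Theoretical Results

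Some randomness is necessary, because two bits that always agree give identical features. Fix $\mu\in(0,1)$. We use one of the following two conditions.

**Assumptions**:

**A1.** Given all other bits, each bit is 0 with probability at least $\mu$. That is, $(1-\mu)\,d(s^{i\leftarrow0})\ge\mu\,d(s)$ whenever $s_i=1$, where $s^{i\leftarrow 0}$ is $s$ with bit $i$ cleared.

**A2.** The distribution $d$ is a mixture of product distributions, in each of which every bit is 0 with probability at least $\mu$.

A2 implies A1. Both conditions are preserved by mixing, and $d$ is a mixture of the rows of $P$. It is therefore enough to check them on the transition model.

For example, A2 holds under every policy if each transition, however complicated, is followed by independent failures of the bits at rate $\mu$. It also holds for a System Administrator network [Guestrin *et al.*, 2001] of any topology, provided every machine, rebooted or not, is down at the next step with probability at least $\mu$. A1 further covers Markov random fields with bounded local fields. Neither condition bounds the probability of a 1 from below, so features may be arbitrarily fine.

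Define

$$c_\mu=\log_2\frac1{1-\sqrt{1-\mu}}.$$

This function is decreasing, with $c_{7/16}=2$, $c_{3/4}=1$ and $c_\mu<\log_2(2/\mu)$.

**Theorem 3.1** *Let $\chi$ be any set of $N$ conjunctions on any number of bits.*

*(a) Under A1, $\lambda(\chi)\ge N^{-\max\{2,c_\mu\}}$.*

*(b) Under A2, $\lambda(\chi)\ge N^{-\max\{1,c_\mu\}}$.*

*(c) For every $\mu$, neither exponent can be lowered, even at the cost of a constant factor. When $N$ is a power of two, equality is attained in (a) for $\mu\le7/16$ and in (b) for $\mu\le3/4$.*

For the uniform distribution the exponent in (b) is $\log_2(2+\sqrt2)\approx1.772$. Any 100 conjunctions then have $\lambda(\chi)>2\times10^{-4}$, whatever the value of $n$.

The proof is organized as follows. Lemma 3.2 compares an uneven split of the features with an even one. Theorem 3.3 uses it to bound Kronecker products, and Corollary 3.4 deduces part (b). Lemma 3.5 supplies the additional estimate needed for dependent bits, and Theorem 3.6 deduces part (a). Part (c) is proved in Section 4.

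**Lemma 3.2** *For $c\ge1$ and $u\in(0,1)$,*

$$(u^{-c}-1)\big((1-u)^{-c}-1\big)\ge(2^c-1)^2 .$$

*If $c>1$, equality holds only at $u=1/2$.*

**Proof** In Appendix A.

**Theorem 3.3** *Let $c\ge1$. Let $K_1,\dots,K_n$ be real symmetric matrices of any sizes, with unit diagonal and $K_i\succeq2^{-c}I$. Then every vector $z$ with at most $N$ nonzero entries satisfies*

$$z^\top(K_1\otimes\cdots\otimes K_n)\,z\ge N^{-c}|z|^2 .$$

**Proof** We use induction on $n$. The case $n=0$ is trivial. We may assume that $z$ has exactly $N\geq 1$ nonzero entries. Write $K'=K_1\otimes\cdots\otimes K_{n-1}$ and $K=K'\otimes K_n$. Split $z$ into blocks $z_j$ according to its last index, and discard the zero blocks. If only one block remains, the induction hypothesis applies directly. Otherwise let $z_j$ have $u_jN$ nonzero entries, so that $0<u_j<1$ and $\sum_ju_j=1$.

Put $H=N^cK'-I$. Every linear combination of the blocks has at most $N$ nonzero entries. The induction hypothesis therefore gives both

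$$\big(z_j^\top Hz_k\big)_{j,k}\succeq0\qquad\text{and}\qquad z_j^\top Hz_j\ge(u_j^{-c}-1)|z_j|^2. \tag{3}$$

Write $K_n=2^{-c}I+(1-2^{-c})C$. The matrix $C$ is positive semidefinite with unit diagonal, so $C_{jk}=v_j^\top v_k$ for some unit vectors $v_j$. Expanding,

$$N^cz^\top Kz-|z|^2=\sum_{j,k}(K_n)_{jk}\,z_j^\top Hz_k+(1-2^{-c})\Big(\Big|\sum_jv_j\otimes z_j\Big|^2-\sum_j|z_j|^2\Big).$$

The trace inner product of two positive semidefinite matrices is nonnegative. Hence the first sum is at least $2^{-c}\sum_jz_j^\top Hz_j$. Let $D(u)=(u^{-c}-1)/(2^c-1)$. The second part of (3) now gives

$$\frac{N^cz^\top Kz-|z|^2}{1-2^{-c}}\ \ge\ \Big|\sum_jv_j\otimes z_j\Big|^2+\sum_j\big(D(u_j)-1\big)|z_j|^2. \tag{4}$$

**Case all $u_j\le1/2$:** Every $D(u_j)\ge1$, so the right side of (4) is nonnegative.

**Case some $u_j>1/2$:** Label that block $0$, and let $u=1-u_0<1/2$. The function

$$g(x)=\frac1{D(x)-1}=\frac{(2^c-1)x^c}{1-(2x)^c}$$

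has $g(x)/x$ nondecreasing on $(0,1/2)$. Therefore $\sum_{j\ne0}g(u_j)\le g(u)$. Let $Y=|\sum_{j\ne0}v_j\otimes z_j|$. The triangle and Cauchy–Schwarz inequalities give

$$Y^2\le\Big(\sum_{j\ne0}|z_j|\Big)^2\le g(u)\sum_{j\ne0}\big(D(u_j)-1\big)|z_j|^2 .$$

The right side of (4) is thus at least

$$(|z_0|-Y)^2+(D(u_0)-1)|z_0|^2+(D(u)-1)Y^2=D(u_0)|z_0|^2-2|z_0|Y+D(u)Y^2 .$$

This is nonnegative because $D(u_0)D(u)\ge1$ by Lemma 3.2. ∎

**Insight:** Each factor can reduce the smallest eigenvalue by $2^{-c}$, and the full product can reach $2^{-cn}$. Since $N^{-c}=(2^{-c})^{\log_2N}$, an $N$-sparse vector suffers this loss at most $\log_2N$ times in effect, even when it involves many more factors.

Theorem 3.3 also handles state variables with more than two values. Give each variable a reference value $0$, and take the indicators of its other values as base features. A conjunction then uses at most one base feature per variable, and A2 can be read without change.

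**Corollary 3.4** *Theorem 3.1(b) holds, for binary variables and for multi-valued variables encoded in this way.*

**Proof** Let $c=\max\{1,c_\mu\}$. First let $d$ be a product distribution of full support, in which variable $i$ takes value $a$ with probability $q_{ia}$. Each $\psi_f$ is a product over $i$ of one function from the list consisting of $1$ and the functions $\mathbf 1\{s_i=a\}/\sqrt{q_{ia}}$ for $a\ne0$. This list has Gram matrix

$$K_i=\begin{bmatrix}1&r^\top\\ r&I\end{bmatrix},\qquad r_a=\sqrt{q_{ia}} .$$

Its smallest eigenvalue is $1-|r|\ge1-\sqrt{1-\mu}\ge2^{-c}$. The matrix $G_\chi$ is a principal submatrix of $K_1\otimes\cdots\otimes K_n$, so Theorem 3.3 gives

$$N^c\|p_\theta\|^2\ge\sum_f\theta_f^2\,\mathrm{cov}(f).$$

Both sides are linear in $d$. The inequality extends by continuity to products without full support, and by linearity to mixtures. ∎

Under A1, fixing one bit can change the distribution of all the others. There is then no Kronecker structure, and we need a second scalar estimate.

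**Lemma 3.5** *Let $c\ge2$, $M=2^c$ and $\varepsilon=(2M-1)/(M-1)^2$. For $u\in(0,1)$ put*

$$a=(1-u)^{-c}-1,\qquad b=u^{-c}-1,\qquad w=\varepsilon\big(1-(1-u)^c\big).$$

*Then for all $t\ge\sqrt a$,*

$$Q(t):=w(1+t^2)-\frac{2t}{\sqrt b}-\frac1b\ \ge\ 0 .$$

**Proof** In Appendix B.

For a nonnegative measure $\nu$ on $\{0,1\}^n$, define the quadratic forms

$$\mathcal E_\nu(\theta)=\sum_s\nu(s)\,p_\theta(s)^2,\qquad \mathcal D_\nu(\theta)=\sum_f\theta_f^2\sum_s\nu(s)\phi_f(s).$$

**Theorem 3.6** *Let $c$ and $\varepsilon$ be as in Lemma 3.5. Suppose $\nu(s^{i\leftarrow0})\ge\varepsilon\,\nu(s)$ whenever $s_i=1$. Then $N^c\mathcal E_\nu(\theta)\ge\mathcal D_\nu(\theta)$ for every $\theta$ with at most $N$ nonzero entries.*

**Proof** We use induction on $n$, over all such measures at once. The case $n=0$ is trivial. Assume that $\theta$ has exactly $N\ge 1$ nonzero entries.

Let $\nu_0$ and $\nu_1$ be the restrictions of $\nu$ to $s_n=0$ and $s_n=1$, viewed as measures on $n-1$ bits. Both satisfy the hypothesis, and $\nu_0\ge\varepsilon\nu_1$ pointwise. For $f\subseteq\{1,\dots,n-1\}$ put $\theta^0_f=\theta_f$ and $\theta^1_f=\theta_{f\cup\{n\}}$. Then $p_\theta=p_{\theta^0}+s_np_{\theta^1}$, and so

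$$\mathcal E_\nu(\theta)=\mathcal E_{\nu_0}(\theta^0)+\mathcal E_{\nu_1}(\theta^0+\theta^1),$$

$$\mathcal D_\nu(\theta)=\mathcal D_{\nu_0}(\theta^0)+\mathcal D_{\nu_1}(\theta^0)+\mathcal D_{\nu_1}(\theta^1).$$

If $\theta^0$ or $\theta^1$ is zero, the claim follows at once from the induction hypothesis. Otherwise let $\theta^1$ have $uN$ nonzero entries, and define $a,b,w$ as in Lemma 3.5.

Every combination of $\theta^0$ and $\theta^1$ has at most $N$ nonzero entries. By induction, the form $\mathcal H=N^c\mathcal E_{\nu_1}-\mathcal D_{\nu_1}$ is positive semidefinite on their span. Put

$$h_j=\sqrt{\mathcal H(\theta^j)},\qquad y_j=\sqrt{\mathcal D_{\nu_1}(\theta^j)}\qquad(j=0,1).$$

Applying the induction hypothesis to $\theta^0$ and $\theta^1$ separately gives

$$h_0\ge\sqrt a\,y_0,\qquad h_1\ge\sqrt b\,y_1. \tag{5}$$

On the slice $s_n=0$, induction gives $\mathcal D_{\nu_0}(\theta^0)\le(1-u)^cN^c\mathcal E_{\nu_0}(\theta^0)$. Together with $\nu_0\ge\varepsilon\nu_1$, this yields

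$$N^c\mathcal E_{\nu_0}(\theta^0)-\mathcal D_{\nu_0}(\theta^0)\ \ge\ w\,N^c\mathcal E_{\nu_1}(\theta^0)\ =\ w\,(h_0^2+y_0^2). \tag{6}$$

On the slice $s_n=1$, use the reverse triangle inequality for the seminorms $\sqrt{\mathcal H}$ and $\sqrt{\mathcal D_{\nu_1}}$, and then (5):

$$\begin{aligned}N^c\mathcal E_{\nu_1}(\theta^0+\theta^1)-y_0^2-y_1^2&\ge(h_0-h_1)^2-2y_0y_1\\&\ge(h_0-h_1)^2-\frac{2y_0h_1}{\sqrt b}\\&=\Big(h_1-h_0-\frac{y_0}{\sqrt b}\Big)^2-\frac{2h_0y_0}{\sqrt b}-\frac{y_0^2}{b}.\end{aligned}\tag{7}$$

Adding (6) and (7) and dropping the square,

$$N^c\mathcal E_\nu(\theta)-\mathcal D_\nu(\theta)\ge w(h_0^2+y_0^2)-\frac{2h_0y_0}{\sqrt b}-\frac{y_0^2}b .$$

If $y_0=0$, the right side is nonnegative. Otherwise it equals $y_0^2\,Q(h_0/y_0)$, which is nonnegative by (5) and Lemma 3.5. ∎

To obtain Theorem 3.1(a) for $\mu\le7/16$, take $\nu=d$ and $c=c_\mu$. Then $1-\mu=(1-1/M)^2$, so $\varepsilon=\mu/(1-\mu)$ and the hypothesis is exactly A1. For $\mu>7/16$, A1 also holds with $7/16$ in place of $\mu$, which gives the exponent 2.

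**Insight:** For $\mu\le7/16$, dependence between the bits does not change the worst case: independent bits already attain the bound. For larger $\mu$, the exponent under A2 continues down to 1, while the exponent under A1 stays at 2.

We now return to Batch-iFDD. Assume A1 or A2, and let $c_*$ be the corresponding exponent in Theorem 3.1. Each corollary holds for all feature sets at once, including those chosen by the algorithm.

**Corollary 3.7** *If $\chi$ has $N$ features, the normalized LSTD matrix $A_\chi=(\langle\psi_f,(I-\gamma P)\psi_g\rangle)_{f,g\in\chi}$ satisfies $\|A_\chi^{-1}\|_2\le N^{c_*}/(1-\gamma)$.*

**Proof** By (1), $z^\top A_\chi z\ge(1-\gamma)z^\top G_\chi z\ge(1-\gamma)N^{-c_*}|z|^2$. ∎

**Corollary 3.8** *Let $\chi$ have $N$ features and LSTD solution $\tilde V$. Let $\sigma$ be the largest score in $\texttt{pair}(\chi)$. Let $\Lambda=\chi\cup\texttt{pair}(\chi)$ have $L$ features, and let $\Pi_\Lambda$ be the orthogonal projection onto their span. Then*

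$$\sigma\ge L^{-(1+c_*)/2}\,\|\Pi_\Lambda\delta\| .$$

*If $V$ is a combination of $k$ features of $\Lambda$, with arbitrary weights, then also*

$$\|V-\tilde V\|\le\frac{\sqrt k\,(N+k)^{c_*/2}}{1-\gamma}\,\sigma .$$

**Proof** Let $x=(\langle\delta,\psi_f\rangle)_{f\in\Lambda}$. Its entries vanish on $\chi$ and are at most $\sigma$ in absolute value elsewhere. Hence $\|\Pi_\Lambda\delta\|^2=x^\top G_\Lambda^{-1}x\le L^{c_*}\cdot L\sigma^2$.

For the second claim, write $V-\tilde V=\sum_f z_f\psi_f$. This sum has at most $N+k$ terms, of which at most $k$ lie outside $\chi$. By (1) and Theorem 3.1,

$$(1-\gamma)\|V-\tilde V\|^2\le\langle\delta,V-\tilde V\rangle\le\sqrt k\,|z|\,\sigma\le\sqrt k\,(N+k)^{c_*/2}\|V-\tilde V\|\,\sigma .\qquad∎$$

**Insight:** Batch-iFDD scores candidates one at a time. It could therefore overlook a group of candidates that is useful only through cancellation among large weights. Corollary 3.8 shows that such cancellation hides at most a polynomial factor. When $V$ lies in the span of the pool, a small top score certifies a small error.

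**Corollary 3.9** *Let $\kappa,\beta\in(0,1)$. Draw*

$$m\ge8\kappa^{-1}N^{1+c_*}\big(nN\ln2+\ln(N/\beta)\big)$$

*states independently from $d$, and let $\hat G_\chi$ be the sample average of $(\psi_f(s)\psi_g(s))_{f,g\in\chi}$. With probability at least $1-\beta$, every set $\chi$ of $N$ conjunctions with coverages at least $\kappa$ satisfies $\hat G_\chi\succeq\frac12G_\chi$.*

**Proof** We use the matrix Chernoff bound [Tropp, 2012]. It states that if $m$ independent positive semidefinite $N\times N$ matrices have mean $I$ and norm at most $B$, then their average fails to dominate $I/2$ with probability at most $Ne^{-m/(8B)}$. Apply it to $G_\chi^{-1/2}\psi(s)\psi(s)^\top G_\chi^{-1/2}$, where $\psi=(\psi_f)_{f\in\chi}$. Since $|\psi(s)|^2\le N/\kappa$, Theorem 3.1 allows $B=N^{1+c_*}/\kappa$. A union bound over at most $2^{nN}$ sets completes the proof. ∎

## 4 Extremal Domains

We prove Theorem 3.1(c) with three domains, one for each of the exponents $c_\mu$, 1 and 2. Only $d$ needs to be specified, since $d$ is stationary for the chain that draws every next state from $d$. For that chain $A_\chi$ is symmetric and $0\prec A_\chi\preceq G_\chi$. The examples therefore also show that the exponent in Corollary 3.7 is optimal.

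The first domain consists of independent machines, represented by a complete sublattice.

**Proposition 4.1** *Let the bits be independent, each equal to 0 with probability $\mu$. If $\chi=\{g\cup f:f\subseteq J\}$ for disjoint sets $g$ and $J$, then $\lambda(\chi)=N^{-c_\mu}$. If $\mu<3/4$, no other set of $N$ conjunctions attains this value.*

**Proof** Let $\rho=\sqrt{1-\mu}$. Here $G_\chi$ is the Kronecker product of $\log_2N$ copies of $\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$. Its smallest eigenvalue is $(1-\rho)^{\log_2N}=N^{-c_\mu}$.

For the converse, let $c=c_\mu>1$ and suppose $\lambda(\chi)=N^{-c}$. A minimizing eigenvector $z$ has support exactly $\chi$, because a smaller support would violate Theorem 3.3. We show by induction on $n$ that a vector attaining equality in Theorem 3.3 for these factors is supported on a subcube.

If $z$ has only one nonzero block, that block attains equality and the claim follows. If it has two, then $v_0=v_1$, and the right side of (4) equals

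$$D(u_0)|z_0|^2+2z_0^\top z_1+D(u_1)|z_1|^2 .$$

By Lemma 3.2, this vanishes only if $u_0=u_1=1/2$ and $z_1=-z_0$. Equality must also hold in the second part of (3), so $z_0$ attains equality with support size $N/2$. Its support is a subcube by induction, and hence so is the support of $z$. ∎

The second domain has the same independent machines and uses only the coarsest features.

**Proposition 4.2** *In the setting of Proposition 4.1, the set $\chi=\{\emptyset,\{1\},\dots,\{n\}\}$ has $\lambda(\chi)\le\mu/((1-\mu)n)$.*

**Proof** Take $p_\theta=n(1-\mu)-\sum_is_i$ in (2). The numerator is $n\mu(1-\mu)$, and the denominator is at least $n^2(1-\mu)^2$. ∎

The third domain couples the machines through a capacity limit: at most $k$ of them can be up at once.

**Proposition 4.3** *Let $\varepsilon=\mu/(1-\mu)$ and $k=\lfloor n/(2\varepsilon+1)\rfloor\ge1$, and write $\ell(s)=\sum_is_i$. The distribution $d(s)\propto\varepsilon^{-\ell(s)}\,\mathbf 1\{\ell(s)\le k\}$ satisfies A1, and $\chi=\{\emptyset,\{1\},\dots,\{n\}\}$ has $\lambda(\chi)\le6/k^2$.*

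**Proof** Clearing a bit of a state in the support multiplies its probability by $\varepsilon$, which gives A1. For $1\le j\le k$,

$$\frac{\Pr(\ell=j-1)}{\Pr(\ell=j)}=\frac{\varepsilon j}{n-j+1}\le\frac{\varepsilon k}{n-k}\le\frac12 .$$

Thus $\Pr(\ell=k-j)\le2^{-j}$. Take $p_\theta=k-\ell$ in (2). The numerator is at most $\sum_jj^22^{-j}=6$, and the denominator is at least $k^2$. ∎

In the last two propositions $N=n+1$, so $\lambda(\chi)$ is $O(N^{-1})$ and $O(N^{-2})$ respectively. The first two domains satisfy A2, and all three satisfy A1. This completes the proof of Theorem 3.1.

The examples do not rely on the constant feature. Add one independent bit that is 0 with probability $\mu$, and include it in every conjunction. This leaves $G_\chi$ unchanged. After the base features are added, each example (with $g=\emptyset$ in the first) has $O(N)$ features and can be built by `pair` operations. The exponents are thus optimal for the representations available to Batch-iFDD as well.

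Finally, the omission of a reference value from the base features is essential.

**Proposition 4.4** *If negated bits may appear in conjunctions, then under the uniform distribution there are $N$ linearly independent conjunctions whose normalized Gram matrix has an eigenvalue of at most $2^{-(N-1)}$.*

**Proof** Take the constant and the functions $g_j=s_1\cdots s_{j-1}(1-s_j)$ for $1\le j\le N-1$. The $g_j$ have disjoint supports that do not cover the cube, so the $N$ functions are independent. The combination $1-\sum_jg_j=s_1\cdots s_{N-1}$ has squared norm $2^{-(N-1)}$, while the denominator in (2) is at least 1. ∎

## 5 Conclusions

We turned the full-rank property of conjunctive representations into a sharp quantitative statement. The smallest eigenvalue of $N$ normalized conjunctions is at least an inverse polynomial in $N$. The optimal exponent is $\max\{2,c_\mu\}$ for dependent bits and $\max\{1,c_\mu\}$ under independent noise. When $\mu\le7/16$, no choice of features, number of bits or dependence allowed by A1 is worse than the complete lattice on $\log_2N$ independent bits.

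The results have limits. They control the features that the search holds or examines, and do not show that it reaches the features a given value function needs. They require noise in every bit. For multi-valued variables we have treated only A2.

The results also bear on the choice of encoding. The experiments of Geramifard *et al.* [2013] give every value of every variable its own base feature. Proposition 4.4 shows that such an encoding admits exponentially ill-conditioned sets, even after exact dependencies are removed. Dropping one reference value per variable leaves the span of the full lattice unchanged, and under A2 it makes every selection polynomially conditioned.

## A Proof of Lemma 3.2

**Proof** Let $x=u/(1-u)$. The two factors are

$$(1+x)^c-1=\int_0^1cx(1+tx)^{c-1}dt,\qquad(1+1/x)^c-1=\int_0^1\frac cx\,(1+t/x)^{c-1}dt .$$

By the Cauchy–Schwarz inequality, the square root of their product is at least

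$$\int_0^1c\,\big[(1+tx)(1+t/x)\big]^{(c-1)/2}dt\ \ge\ \int_0^1c\,(1+t)^{c-1}dt=2^c-1 .$$

The last inequality uses $x+1/x\ge2$. It is strict when $c>1$ and $x\ne1$. ∎

## B Proof of Lemma 3.5

**Proof** Regard $w$ and $b$ as functions of $u$, and let $W=w(1/4)$. We first show that

$$W\ge\frac1{M-1}. \tag{8}$$

Substituting the value of $\varepsilon$, this is equivalent to $(4/3)^c+2^{-c}\ge2$. The left side is convex in $c$. It equals 2 at $c=0$ and $73/36>2$ at $c=2$, so it exceeds 2 for all $c\ge2$.

**Case $u\ge1/4$:** Here $w\ge W\ge1/(M-1)$, and Lemma 3.2 gives $\sqrt{ab}\ge M-1$. For $t\ge\sqrt a$ we therefore have $wt\sqrt b\ge1$, so $Q'(t)=2wt-2/\sqrt b\ge0$. It remains to check $t=\sqrt a$. Since $w(1+a)=\varepsilon a$,

$$Q(\sqrt a)=a\Big(\varepsilon-\frac2{\sqrt{ab}}-\frac1{ab}\Big)\ge a\Big(\varepsilon-\frac2{M-1}-\frac1{(M-1)^2}\Big)=0 .$$

**Case $u<1/4$:** The minimum of $Q$ over all real $t$ is $(w^2b-1-w)/(wb)$. The function $w$ is concave with $w(0)=0$, so $w(u)/u$ is nonincreasing. Because $c\ge2$, the function $u^2b(u)=u^{2-c}-u^2$ is also nonincreasing. Both are positive, so their combination $w^2b=(w/u)^2\cdot u^2b$ is at least its value at $u=1/4$. Using $b(1/4)=M^2-1$ and applying (8) twice,

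$$w^2b\ge W^2(M^2-1)\ge W(M+1)\ge1+W\ge1+w .$$

The minimum of $Q$ is therefore nonnegative. ∎
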